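\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The Kesten--Stigum bound is sharp for the balanced insertion-deletion channel on regular trees}
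\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly random bit string is placed at the root of a $d$-ary tree, and every other vertex receives a trace of its parent's string. Bits are inserted and deleted with the same probability $q$ and flipped with probability $s$. No alignment is observed. We prove that arbitrarily deep levels of the tree retain a positive fraction of the information in the root string if and only if
\[ d(1-q)^2(1-2s)^2>1. \]
For the binary tree without flips, the critical value is $q=1-1/\sqrt2$, whereas it would be $1/2$ if the alignment were known. We also show that, without flips, the retained fraction tends to $1$ as $d\to\infty$ for every $q<1$.

The lower bound is information-theoretic and does not align the strings. We reveal a coarse alignment on every edge, and then use a random graph to show that our bound survives hiding all of these alignments, at the cost of the entropy of only one of them. The upper bound comes from an entropy contraction inequality for the insertion-deletion channel.
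\end{abstract}

\section{Introduction}

In trace reconstruction one observes noisy copies of an unknown string, each made directly from the original. In the evolutionary setting that motivates the problem, copies are made from copies, and only the last generation is seen. The noise then accumulates along each line of descent while the number of lines grows. The basic question is which of these two effects wins.

We study this question for the {\bf insertion-deletion channel} of Holden, Pemantle, Peres, and Zhai \cite{HPPZ}. We take the insertion and deletion probabilities to be equal, so that the expected length is preserved, and we also allow substitutions. Fix $q\in[0,1)$ and $s\in[0,1/2)$. In front of each input bit the channel places $k$ independent uniform bits with probability $(1-q)q^k$, for $k\ge0$. It then removes each bit, old or new, with probability $q$, and flips each remaining bit with probability $s$. The result is a {\bf trace} of the input. We write
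\[ \theta:=(1-q)(1-2s). \]

Give the root of the $d$-ary tree a uniform string of length $n$, and give every other vertex an independent trace of its parent's string. Let $I_{n,h}$ be the mutual information between the root string and the $d^h$ strings at depth $h$. We will see that the limits
\[ R_h:=\lim_{n\to\infty}\frac{I_{n,h}}{n\log 2},\qquad R:=\lim_{h\to\infty}R_h \]
exist, and that $R$ does not depend on the manner in which $n$ and $h$ tend to infinity. Thus $R$ is the fraction of the information in the root that is never lost.

When $q=0$ the sites evolve independently, and it is classical that $R>0$ exactly when $d\theta^2>1$. This is the Kesten--Stigum condition. When $q>0$ is fixed, each edge carries a number of insertions and deletions that is linear in $n$. Our main result determines the threshold in this case.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $q\in[0,1)$ and $s\in[0,1/2)$, and set $\gamma:=d\theta^2-1$. Then $R>0$ if and only if $\gamma>0$. More precisely:
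\begin{enumerate}
\item If $\gamma<0$, then $R_h\le(d\theta^2)^h$.
\item If $\gamma=0$, then $R_h\le 24/h$ for $h\geq1$.
\item If $\gamma>0$, then $c\gamma^{19}\le R\le48\gamma$, where $c>0$ depends only on $d$. Moreover, $I_{n,h}\ge c\gamma^{19}\,n\log2$ for every $n$ and every $h$.
\end{enumerate}
\end{theorem}

The theorem measures what it costs not to know the alignment. Take $s=0$, and suppose we were told which bits descend from which. A root bit would then be recoverable exactly when it survives along some branch, so the threshold would be $d(1-q)=1$. Hiding the alignment moves the threshold to $d(1-q)^2=1$. In other words, an unmarked deletion together with an unmarked insertion affects the threshold exactly as much as replacing a bit by a random one.

Our second result compares a deep tree with ordinary trace reconstruction. Let
\[ \eps_T:=\lim_{n\to\infty}\frac{H(\x\mid T\text{ independent traces of }\x)}{n\log2}, \]
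where $\x$ is a uniform string of length $n$.

\begin{theorem}\label{thm:traces}
For all $d\ge2$, $T\ge1$, $q\in[0,1)$ and $s\in[0,1/2)$,
\[ \eps_d\le1-R\le\eps_T+\frac{2T}{d-1}\,\eps_1. \]
Consequently, $R\to1$ as $q,s\to0$ for each $d\ge2$. If $s=0$, then $R\to1$ as $d\to\infty$ for each $q<1$.
\end{theorem}

So for large $d$, an arbitrarily distant generation is nearly as informative as $o(d)$ traces taken directly from the root.

Both theorems concern mutual information. We do not give an efficient algorithm, or an estimate of the root that is close to it in edit distance. The assumption that the insertion and deletion probabilities are equal makes the channel reversible, and both halves of the proof use this. We leave the threshold for unequal probabilities open, and we have not tried to optimize the exponent $19$.

Section \ref{sec:related} discusses earlier work, Section \ref{sec:problem} defines the problem formally, and Section \ref{sec:outline} outlines the argument. Section \ref{sec:notation} sets up notation for the channel. The ingredients are proved in Sections \ref{sec:contraction} to \ref{sec:coarse} and combined in Section \ref{sec:conclusion}.

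\section{Related work}\label{sec:related}

For a tree of depth one, Holden, Pemantle, Peres, and Zhai \cite{HPPZ} showed that $\exp(O(\log^{1/3}n))$ traces determine a random string with high probability, for all insertion and deletion probabilities below one. Rubinstein \cite{R22} lowered the exponent to $1/5+o(1)$, and Chase and Peres \cite{CP21} obtained approximate reconstruction from a constant number of deletion traces. For worst case strings and the deletion channel, Burudgunte, Valiant, and Wang \cite{BVW26} recently proved a quasipolynomial bound. These results do not iterate up a tree, since after one step the available strings are estimates rather than traces.

For a single symbol broadcast on a tree, the sufficiency of $d\theta^2>1$ goes back to Kesten and Stigum \cite{KS66}. Its necessity for the binary symmetric channel is due to Bleher, Ruiz, and Zagrebnov \cite{BRZ95}; see \cite{EKPS00} for general trees. For other channels the condition is often not necessary, particularly when the alphabet is large \cite{MP03,S11}.

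Trace reconstruction on a tree was introduced by Andoni, Daskalakis, Hassidim, and Roch \cite{ADHR12}. For large $d$ they recover each root bit with good probability in polynomial time. Their insertion and deletion probabilities must be $O(n^{-2/3}/\log N)$, where $N$ is the number of leaves. Daskalakis and Roch \cite{DR13} and Ganesh and Zhang \cite{GZ19} used block sums to recover the shape of an unknown tree.

The paper \cite{GZ19} is the closest to ours. It allows constant insertion and deletion probabilities on binary trees, and in the balanced case it works under the condition $2\theta^2>1$, with strings of length $\operatorname{polylog}N$. It estimates sums of ancestral bits over blocks of length $n^{1/2+\zeta}$, with $\zeta>0$. These sums carry $o(\sqrt n)$ bits of information, so they do not show that $R>0$. The optimality of the condition is supported there by lower bounds for the model with substitutions only. To our knowledge, neither direction of Theorem \ref{thm:main} has appeared for $q>0$.

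We borrow several ideas. The observation that local sums of a string and of its trace stay correlated under a rough alignment, for any $q<1$, is the basis of the test in \cite{HPPZ}. Related alignments are used to bound the information rate of a single trace in \cite{JP26,Cubic}. Deducing non-reconstruction from a contraction of information is the method of \cite{EKPS00,FK09,GP23}, and our contraction inequality extends the one of Wyner and Ziv \cite{WZ73} for bit flips.

Our random graph argument is modeled on the area theorems of coding theory \cite{MMU08}. It uses the local tree structure and approximate Markov property of planted graphs, as in \cite{MNS15}, and a small set of revealed labels, as in \cite{KMS16}. Relations between reconstruction on trees and entropy on random graphs also appear in \cite{BS18,CEJKK18}. The new point here is to use such a graph to remove side information from a tree.

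\section{The reconstruction problem on a tree}\label{sec:problem}

Bits take the values $\pm1$, positions are numbered from $0$, and logarithms are natural. In the $d$-ary tree every vertex has $d$ ordered children. The root is $o$, and $|v|$ is the depth of $v$. The string $\x_o$ is uniform on $\{\pm1\}^n$. Given the strings up to depth $h$, those at depth $h+1$ are independent traces of their parents' strings. We set
\[ I_{n,h}:=I\big(\x_o;(\x_v)_{|v|=h}\big). \]

\begin{lemma}\label{lem:limits}
The limits $R_h$ and $R$ exist, and
\[ R=\inf_{n,h}\frac{I_{n,h}}{n\log2}=\lim_{n,h\to\infty}\frac{I_{n,h}}{n\log2}. \]
\end{lemma}

\begin{proof}
Run two independent processes with roots of lengths $n$ and $n'$, and concatenate the two strings at every vertex. This produces the process with a root of length $n+n'$, so $I_{n+n',h}\le I_{n,h}+I_{n',h}$ by data processing. Hence $R_h$ exists and equals $\inf_n I_{n,h}/(n\log2)$. The levels form a Markov chain, so $I_{n,h}$ is nonincreasing in $h$. This gives the first equality. The second follows from $Rn\log 2\le I_{n,h}\le I_{n,h_0}$ for $h\ge h_0$.
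\end{proof}

The lemma also holds for $d=1$. In particular $\eps_T$ exists, since it is $1-R_1$ for the $T$-ary tree.

\section{Outline of proof}\label{sec:outline}

We first replace the channel by a symmetric Markov kernel on $\{\pm1\}^n$. This does not change $R_h$.

\subsection{Below the threshold}

The relative entropy of a random string with respect to the uniform law measures how well each bit can be predicted from the earlier ones. Insertions and flips multiply the bias of each prediction by $\theta$. Insertions also multiply the number of predictions by $1/(1-q)$, and deletions cancel this factor. The channel therefore contracts relative entropy by $\theta^2$. Summing over the $d$ children gives $R_{h+1}\le d\theta^2R_h$, and a second order term handles the critical case.

\subsection{Hints}

Above the threshold, sums of about $\lambda$ consecutive bits are transmitted with correlation close to $\theta$, provided we know the alignment to within $o(\lambda)$. The alignment drifts like a random walk, so it suffices to be told its value once every $\lambda^{3/2}$ positions. We call this side information a {\bf hint}. A hint has entropy $O(n\lambda^{-3/2}\log\lambda)$. If every edge comes with a hint, then linear estimators recover an amount of information of order $n/\lambda$, which is much larger.

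\subsection{Removing the hints}

A tree of depth $h$ has at least $d^h$ edges, so we cannot simply subtract the entropy of all the hints. Instead we run the process on a large random graph that looks locally like the tree. Its edges are added one at a time, and they tend to join vertices whose strings look like a string and its trace.

With hints, one can predict each of the later edges from the graph built so far, and save order $n/\lambda$ in describing it. Now the saving and the cost are both incurred once per edge, and the saving is larger. So the graph is compressible even without hints, which means that its edges are predictable without hints. By the Markov property, this is possible only if the boundary of a large ball carries information about its center.

\section{Notation for the channel and reversibility}\label{sec:notation}

Let $Z_m=(Z^1_m,Z^2_m)$ be a random walk from $(0,0)$ with independent steps
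\[ (1,0),\quad(0,1),\quad(1,1)\qquad\text{of probabilities}\qquad\frac q{1+q},\quad\frac q{1+q},\quad\frac{1-q}{1+q}. \]
From the point $(i,j)$, the first kind of step deletes input bit $i$. The second writes a uniform bit in output position $j$. The third copies input bit $i$ to output position $j$ and flips it with probability $s$. Steps of the first and third kinds {\bf read} bit $i$. For a finite input we stop once its last bit has been read.

As in \cite[Section 5]{HPPZ}, this describes the same channel. Indeed, in both descriptions the number of inserted bits that appear in front of a given input bit has generating function $1/(1+q-qz)$, each input bit is deleted with probability $q$, and all these choices are independent.

Apply the channel to an infinite uniform string, and let $X$ and $Y$ be the first $n$ bits of the input and of the output. Given the walk, all bits are uniform, two bits joined by a diagonal step have correlation $1-2s$, and there is no other dependence. Write $Z^*$ for the walk with its coordinates exchanged. Then
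\begin{equation}\label{eq:rev}
X\text{ is independent of }Z,\qquad(Y,X,Z^*)\overset{d}{=}(X,Y,Z).
\end{equation}
In particular, the kernel $P_n(x,y):=\P[Y=y\mid X=x]$ is symmetric. Define $\bar I_{n,h}$ in the same way as $I_{n,h}$, but with $P_n$ applied along each edge.

\begin{lemma}\label{lem:fixed}
For fixed $d\ge1$ and $h$, we have $\bar I_{n,h}=I_{n,h}+o(n)$.
\end{lemma}

\begin{proof}
Couple the two processes by using the same root string, and the same walk, inserted bits and flips on each edge. Let $w:=\lceil n^{2/3}\rceil$. Let $E$ be the event that $|Z^1_m-Z^2_m|\le w$ for all $m\le5n$ on every edge of the first $h$ levels. Kolmogorov's inequality gives $\P[E]\to1$.

On $E$, each walk reads at least $2n$ bits in its first $5n$ steps, because $Z^1_m+Z^2_m\ge m$. Induction on $k\le h$ shows that, for large $n$, the original string at a vertex of depth $k$ has length within $kw$ of $n$, and shares its first $n-kw$ bits with the fixed length string there.

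Let $\cO$ and $\cO'$ be the two configurations at depth $h$, in either order. On $E$, each value of $\cO'$ is compatible with at most $e^{O(w)}$ values of $\cO$. Therefore
\[ I(\x_o;\cO)-I(\x_o;\cO')\le I(\x_o;\cO\mid\cO')\le\log2+\P[E^c]\,n\log2+O(w)=o(n).\qedhere \]
\end{proof}

\section{Contraction of entropy}\label{sec:contraction}

For a law $\nu$ on $\{\pm1\}^n$, let $D(\nu):=n\log2-H(\nu)$. For one bit with mean $\mu$, this quantity is the convex function
\[ \varphi(\mu):=\sum_{k\ge1}\frac{\mu^{2k}}{2k(2k-1)}=\frac{\mu^2}2+\frac{\mu^4}{12}+\cdots. \]
The series shows that
\begin{equation}\label{eq:phi}
\varphi(\mu)\le\mu^2\log2,\qquad\varphi(\theta\mu)\le\theta^2\varphi(\mu)-\frac{\theta^2(1-\theta^2)}{12}\,\mu^4.
\end{equation}

\begin{lemma}\label{lem:sdpi}
For every law $\nu$ on $\{\pm1\}^n$,
\[ D(\nu P_n)\le\theta^2\left(D(\nu)-\frac{1-\theta^2}{12}\cdot\frac{D(\nu)^2}{n\log2}\right). \]
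\end{lemma}

\begin{proof}
For an infinite random string $\z$, put
\[ \Delta(\z):=\sum_{k\ge0}\E\,\varphi\big(\E[z_k\mid z_0,\dots,z_{k-1}]\big). \]
By the chain rule, the first $n$ terms add up to the value of $D$ at the law of the first $n$ bits. Let $\x$ consist of a sample from $\nu$ followed by independent uniform bits, and let $\mu_j:=\E[x_j\mid x_0,\dots,x_{j-1}]$. Then $\mu_j=0$ for $j\ge n$, and $D(\nu)=\sum_j\E\varphi(\mu_j)$.

We may perform the flips before the insertions and deletions. Let $\z$ be the string obtained after flips and insertions. It can be generated one bit at a time. With probability $q$ we write a uniform bit, and otherwise we write the next unused bit of $\x$, flipped with probability $s$. Let $J_k$ be the number of bits of $\x$ used before $z_k$ is written. Given those bits and all earlier randomness of the channel, the mean of $z_k$ is $\theta\mu_{J_k}$. The sequence $(J_k)$ is independent of $\x$, and it takes each value $1/(1-q)$ times on average. By Jensen's inequality,
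\[ \Delta(\z)\le\sum_k\E\varphi(\theta\mu_{J_k})=\frac1{1-q}\sum_j\E\varphi(\theta\mu_j). \]

Now let $k_0<k_1<\cdots$ be the positions of $\z$ that escape deletion, so that the output is $y_i=z_{k_i}$. These positions are independent of $\z$. The bits $y_0,\dots,y_{i-1}$ are determined by the positions and by $z_0,\dots,z_{k_i-1}$. Each position is kept with probability $1-q$, so Jensen's inequality gives $\Delta(\y)\le(1-q)\Delta(\z)$. Thus
\[ D(\nu P_n)\le\Delta(\y)\le\sum_{j<n}\E\varphi(\theta\mu_j). \]
The lemma follows from \eqref{eq:phi}, since
\[ \sum_{j<n}\E\mu_j^4\ge\frac1n\Big(\sum_{j<n}\E\mu_j^2\Big)^2\ge\frac{D(\nu)^2}{n\log^22}\ge\frac{D(\nu)^2}{n\log2}.\qedhere \]
\end{proof}

\begin{proposition}\label{prop:upper}
For every $h\ge0$,
\[ R_{h+1}\le d\theta^2R_h\Big(1-\frac{1-\theta^2}{12}R_h\Big). \]
\end{proposition}

\begin{proof}
Work with the kernel $P_n$. For a child $u$ of the root, let $\cO_u$ be the configuration on the descendants of $u$ at depth $h+1$, and let $\nu$ be the conditional law of the string at $u$ given $\cO_u$. Then $\E D(\nu)=\bar I_{n,h}$. Since $P_n$ is symmetric, the conditional law of the root given $\cO_u$ is $\nu P_n$. The $\cO_u$ are independent given the root, so
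\[ \bar I_{n,h+1}\le\sum_uI(\x_o;\cO_u)=d\,\E D(\nu P_n). \]
Apply Lemma \ref{lem:sdpi} and the bound $\E[D(\nu)^2]\ge\bar I_{n,h}^2$. Then divide by $n\log2$ and use Lemma \ref{lem:fixed}.
\end{proof}

\section{Removing hints}\label{sec:hints}

In this section $d\geq 2$, and $\Sigma$ is any finite set, of size $S$.

\begin{definition}\label{def:hint}
A {\bf reversible channel with hints} is a random triple $(X,Y,G)$, where $X,Y\in\Sigma$ and $G$ takes values in a finite set with an involution $g\mapsto g^*$, such that
\begin{enumerate}
\item $X$ is uniform and independent of $G$;
\item $(Y,X,G^*)$ has the same law as $(X,Y,G)$.
\end{enumerate}
\end{definition}

It follows that $Y$ is also uniform and independent of $G$. Write $P(x;y,g):=\P[Y=y,G=g\mid X=x]$ and $P(x,y):=\sum_gP(x;y,g)$. Then $P(x;y,g)=P(y;x,g^*)$.

In the associated broadcast, the root has a uniform {\bf label} $X_o$. For each child $u$ of a vertex $v$, the pair $(X_u,G_u)$ is drawn independently from $P(X_v;\cdot,\cdot)$, and $G_u$ is the hint on the edge $vu$. Let $\cO_h:=(X_v)_{|v|=h}$. Note that $\cO_h$ contains no hints.

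Independently of the broadcast, declare each edge open with probability $t$, and mark each vertex with probability $\alpha$. We consider two observations.
\begin{itemize}
\item The {\bf boundary observation} $B$ consists of the open cluster of the root up to depth $h$, and the labels of its vertices at depth exactly $h$.
\item The {\bf hinted observation} $W$ consists of the open cluster of the root up to depth $r$, with its hints, its marks, and the labels of its marked vertices.
\end{itemize}
Two trees with roots $o$ and $o'$ are {\bf joined} if $(X_o,X_{o'},G)$ has the law of $(X,Y,G)$, and the two trees are then generated independently from their root labels. For joined trees, with primes referring to the second tree, define
\[ U_h(t):=I(B;B'),\qquad L_{r,\alpha}(t):=I(W;W'\mid G). \]
Both are continuous in $t$. Let $\sigma_h(t)$ be the probability that the open cluster reaches depth $h$. By conditioning on the two clusters and using data processing, we get
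\begin{equation}\label{eq:U}
U_h(t)\le\sigma_h(t)^2\,I(X_{o'};\cO_h)\le I(X_o;\cO_h).
\end{equation}

Each of $W$ and $W'$ is independent of $G$. Hence $L_{r,\alpha}(t)$ is the relative entropy of the law of $(W,W',G)$ with respect to the product of its three marginals. Write $\E_\otimes$ for expectation under this product. The variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
L_{r,\alpha}(t)=\sup_\psi\Big(\E\,\psi(W,W',G)-\log\E_\otimes\,e^{\psi(W,W',G)}\Big),
\end{equation}
where $\psi$ ranges over all real functions on the finite set of triples.

The following proposition is the main step of the paper. The entropy of the hint appears in it only once, whatever the values of $h$ and $r$.

\begin{proposition}\label{prop:area}
For every reversible channel with hints, all $h,r\ge0$ and all $\alpha\in(0,1]$,
\[ \int_0^1U_h(t)\,dt\ \ge\ \int_0^1L_{r,\alpha}(t)\,dt-H(G)-\frac{2\alpha\log S}{d+1}. \]
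\end{proposition}

\subsection{A random graph}

Fix $\tau\in(0,1)$. For the rest of this section, asymptotic notation refers to $V\to\infty$, with the channel and $d,h,r,\alpha,\tau$ fixed.

Take $V$ left vertices and $V$ right vertices. Give them independent uniform labels, and mark each with probability $\alpha$. Every vertex has $d+1$ numbered half-edges, called {\bf stubs}, so each side has $m:=(d+1)V$ stubs. Let $X(a)$ be the label of the vertex that holds the stub $a$. List the left stubs in a uniformly random order $a_1,\dots,a_m$. For $k=1,\dots,\lceil\tau m\rceil$, perform the following step.
\begin{quote}
Draw $(Y_k,G_k)$ from $P(X(a_k);\cdot,\cdot)$. Choose $b_k$ uniformly among the free right stubs with label $Y_k$, or among all free right stubs if none has this label. Join $a_k$ to $b_k$ by an edge with hint $G_k$.
\end{quote}
Just before step $k$ there are $F_k:=m-k+1$ free right stubs. Let $N_k(y)$ be the number of them with label $y$, and let $b^\circ$ be one of them chosen uniformly, using independent randomness. Define the event
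\[ E_k:=\big\{|N_l(y)-F_l/S|\le V^{2/3}\text{ for }l\in\{1,k\}\text{ and all }y\in\Sigma\big\}. \]
Uniformly in $k\le\lceil\tau m\rceil$, we have
\begin{equation}\label{eq:Ek}
\P[E_k^c]\le e^{-\Omega(V^{1/3})}.
\end{equation}
To see this, condition on the order of the left stubs. Each of $N_1(y)$ and $\#\{l<k:Y_l=y\}$ is then a sum of $V$ independent variables in $[0,d+1]$, and their means are $m/S$ and $(k-1)/S$. If all these sums are within $V^{2/3}/2$ of their means, then no label has run out, and $N_k(y)$ is the difference of the two sums. So \eqref{eq:Ek} follows from Hoeffding's inequality.

Next, fix the labels and the order. Consider a possible outcome $(b_l,G_l)_{l<k}$ after which every $N_k(y)$ is positive. Its probability is the product of the terms $P(X(a_l);X(b_l),G_l)/N_l(X(b_l))$, which equals
\begin{equation}\label{eq:likelihood}
\prod_{l<k}P\big(X(a_l);X(b_l),G_l\big)\ \prod_{y\in\Sigma}\frac{N_k(y)!}{N_1(y)!}.
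\end{equation}

The {\bf neighborhood} of a free stub is obtained by exploring the first $k-1$ edges, starting from the vertex of that stub. At the starting vertex we disregard the given stub, and at every other vertex we disregard the stub by which we arrived. The remaining $d$ stubs, in their order, play the role of the edges to the $d$ children, and the matched ones count as open. When an edge with hint $g$ is crossed from right to left, we record $g^*$.

\begin{lemma}\label{lem:local}
Suppose that $k/m\to t\in(0,\tau)$, and fix a depth.
\begin{enumerate}
\item The neighborhoods of $a_k$ and $b^\circ$ to that depth are disjoint trees with probability $1-o(1)$. With their labels, hints and marks, they converge in law to the open clusters of two independent broadcasts with parameter $t$.
\item The same holds for $a_k$ and $b_k$, except that the limit, taken together with $G_k$, is a joined pair.
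\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_k(x,y,g)$ count those of the first $k-1$ edges that have left label $x$, right label $y$ and hint $g$. By the argument for \eqref{eq:Ek}, with probability $1-o(1)$ the event $E_k$ holds, each side has $m/S+o(m)$ stubs with each label, and
\[ n_k(x,y,g)=\frac{tm}S\,P(x;y,g)+o(m). \]
Condition on labels and counts $n_k$ with these properties. The expression \eqref{eq:likelihood} depends only on them. So the partial matching with its hints is uniform among those with the given counts, and $a_k$ and $b^\circ$ are independent uniform free stubs. Each side has $(1-t)m/S+o(m)$ free stubs with each label, so $X(a_k)$ and $X(b^\circ)$ are asymptotically uniform and independent.

Now reveal the two neighborhoods one stub at a time, which takes $O(1)$ steps. At each stage, the unrevealed stubs on one side with one label are exchangeable. Hence a left stub with label $x$ is matched by an edge of type $(x,y,g)$ with conditional probability $tP(x;y,g)+o(1)$. For a right stub with label $y$, the corresponding probability is also $tP(x;y,g)+o(1)$, which equals $tP(y;x,g^*)+o(1)$. In either case the partner is uniform among $\Omega(V)$ stubs, so it belongs to a new vertex with probability $1-o(1)$. These are the transition probabilities of the percolated broadcast, and the marks are independent of everything else. This proves the first claim.

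On $E_k$, given the labels, the order and the earlier steps, every free right stub $b$ satisfies
\begin{equation}\label{eq:step}
\P[b_k=b,\,G_k=g]=\frac{P(X(a_k);X(b),g)}{N_k(X(b))}=(1+o(1))\,\frac{S\,P(X(a_k);X(b),g)}{F_k}.
\end{equation}
Weighting two independent trees by $S\,P(X_o;X_{o'},g)$ gives the law of a joined pair on the event $G=g$. This proves the second claim.
\end{proof}

\subsection{Predicting the next edge}

Let $\cH_k$ be the $\sigma$-field generated by the order of the left stubs, the marks, and $b_1,\dots,b_{k-1}$. Let $\cH_k^+$ be generated by $\cH_k$, the hints $G_1,\dots,G_k$, and the labels of the marked vertices. The nonnegative numbers
\[ u_k:=\log F_k-H(b_k\mid\cH_k),\qquad u_k^+:=\log F_k-H(b_k\mid\cH_k^+) \]
measure how well the next edge can be predicted, without and with side information.

\begin{lemma}\label{lem:without}
The $u_k$ are uniformly bounded. If $k/m\to t\in(0,\tau)$, then $\limsup u_k\le U_h(t)$.
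\end{lemma}

\begin{proof}
Let $f$ be the value at $b=b^\circ$ of $F_k\,\P[b_k=b\mid\cH_k,\text{all labels}]$, so that $0\le f\le m$. With $\Lambda(z):=z\log z$, we have
\[ u_k=\E\,\Lambda\big(\E[f\mid\cH_k,b^\circ]\big). \]
Let $\cV$ be the set of vertices at depth less than $h$ in the neighborhoods of $a_k$ and $b^\circ$. It is determined by $\cH_k$ and $b^\circ$, and its size is bounded. Let $\cK$ be generated by $\cH_k$, $b^\circ$, and the labels outside $\cV$. Since $\Lambda$ is convex,
\begin{equation}\label{eq:jensen}
u_k\le\E\,\Lambda\big(\E[f\mid\cK]\big).
\end{equation}

Suppose that $E_k$ holds, and change the labels in $\cV$ while keeping the graph fixed. For $l\in\{1,k\}$, this changes each $N_l(y)$ by $O(1)$ and preserves $\sum_yN_l(y)$. All the $N_l(y)$ are $(1+o(1))F_l/S$, so the last product in \eqref{eq:likelihood} changes by a factor $1+o(1)$. Sum \eqref{eq:likelihood} over the hints and apply Bayes' rule. Up to a uniform factor $1+o(1)$, the conditional law of the labels in $\cV$ given $\cK$ is proportional to
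\[ \prod_{l<k}P\big(X(a_l),X(b_l)\big). \]
Moreover, as in \eqref{eq:step}, each of these labelings has $f=(1+o(1))\,S\,P(X(a_k),X(b^\circ))$. In particular $\E[f\mid\cK]\le2S$ on $E_k$. By \eqref{eq:Ek}, the contribution of $E_k^c$ to \eqref{eq:jensen} is $o(1)$. This proves the uniform bound.

Suppose in addition that the two neighborhoods of depth $h$ are disjoint trees, and let $B$ and $B'$ be their boundary observations. The product above then describes two independent broadcasts conditioned on $B$ and $B'$. Therefore $\E[f\mid\cK]=(1+o(1))f_*(B,B')$, where
\[ f_*(B,B'):=\sum_{x,y}\P[X_o=x\mid B]\ \P[X_{o'}=y\mid B']\ S\,P(x,y). \]
This is the density of the joined law of $(B,B')$ with respect to the independent law. By Lemma \ref{lem:local}, the right side of \eqref{eq:jensen} converges to the mean of $\Lambda(f_*)$ under the independent law, which is $U_h(t)$.
\end{proof}

\begin{lemma}\label{lem:with}
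If $k/m\to t\in(0,\tau)$, then $\liminf u_k^+\ge L_{r,\alpha}(t)$.
\end{lemma}

\begin{proof}
Fix a function $\psi$ as in \eqref{eq:DV}. For a free right stub $b$, let $\psi_b$ be its value at the hinted observations of the neighborhoods of $a_k$ and $b$, and at $G_k$. Set $\psi_b:=0$ if these neighborhoods of depth $r$ are not disjoint trees. The numbers $\psi_b$ are bounded and $\cH_k^+$-measurable.

Compare the conditional law of $b_k$ with the law proportional to $e^{\psi_b}$. The nonnegativity of relative entropy, followed by Jensen's inequality, gives
\[ H(b_k\mid\cH_k^+)\le-\E\psi_{b_k}+\E\log\sum_be^{\psi_b}\le\log F_k-\E\psi_{b_k}+\log\E e^{\psi_{b^\circ}}. \]
Because $G$ is independent of $X$, the hint $G_k$ is independent of the labels, the marks, the order, the earlier steps and $b^\circ$. So Lemma \ref{lem:local} yields $\E\psi_{b_k}\to\E\psi$ and $\E e^{\psi_{b^\circ}}\to\E_\otimes e^\psi$. Now take the supremum over $\psi$.
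\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}]
Condition on $\cH_1$. The entropy of the sequence $(b_k)$ is at most the joint entropy of the marked labels and the sequence $(G_k,b_k)$. Expanding both by the chain rule gives
\[ \sum_kH(b_k\mid\cH_k)\le2\alpha V\log S+\sum_k\Big(H(G)+H(b_k\mid\cH_k^+)\Big), \]
where the sums are over $k\le\lceil\tau m\rceil$. Hence
\[ \frac1m\sum_ku_k\ge\frac1m\sum_ku_k^+-H(G)-\frac{2\alpha\log S}{d+1}. \]
Write the sums as integrals over $t$, with $k=\lceil tm\rceil$, and let $V\to\infty$. On the left, use Lemma \ref{lem:without} and the reverse Fatou lemma. On the right, use Lemma \ref{lem:with} and Fatou's lemma. This proves the inequality with integrals over $(0,\tau)$, and we finish by letting $\tau\to1$.
\end{proof}

\section{Reconstruction with hints}\label{sec:linear}

Now let $\Sigma=\{\pm1\}^n$, viewed as a set of column vectors. Call a reversible channel with hints {\bf linear} if $\E[Y\mid X,G]=A_GX$ for some matrices $A_g$. For symmetric matrices, write $\ip K{K'}:=\tr(KK')$, let $\preceq$ be the positive semidefinite order, and define
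\[ \Phi(K):=\E\big[A_G^\top KA_G\big]. \]

Given $G$, each of $X$ and $Y$ is uniform. Thus $A_g=\E[YX^\top\mid G=g]$, and $\|A_g\|\le1$ by the Cauchy--Schwarz inequality. Reversibility gives $A_{g^*}=A_g^\top$, so $A_G^\top$ has the same law as $A_G$. It follows that $\Phi$ is self-adjoint for $\ip\cdot\cdot$. It also preserves the order $\preceq$.

\begin{theorem}\label{thm:general}
Consider a linear reversible channel with hints, and let $d\geq2$. Suppose that $0\preceq K_0\preceq\Id$ and $\delta\in(0,1]$ satisfy
\begin{equation}\label{eq:hyp}
d\,\ip{K_0}{\Phi(K_0)}\ge\ip{K_0}{K_0}+4\delta\tr K_0.
\end{equation}
Then, for every $h$, the broadcast on the $d$-ary tree with the hints hidden satisfies
\[ I(X_o;\cO_h)\ge\frac{\delta^6}{162\,d^2}\tr K_0-H(G). \]
\end{theorem}

\begin{remark}
Reversibility cannot be dropped. Let $Y$ be obtained by rotating $X$ one place and multiplying the first bit by a uniform sign $G$. Then \eqref{eq:hyp} holds with $K_0=\Id$ and $\delta=1/4$, and $H(G)=\log2$. Yet $\cO_n$ is independent of $X_o$.
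\end{remark}

In the rest of this section we assume \eqref{eq:hyp} and put
\[ \rho:=\frac{1+2\delta}d,\qquad\eta:=\frac\delta d,\qquad\kappa:=\frac3\delta,\qquad t_0:=\frac{1+\delta}{1+2\delta}. \]
We first turn the scalar inequality \eqref{eq:hyp} into a matrix inequality that can be iterated.

\begin{lemma}\label{lem:K}
There is a matrix $K$ with $0\preceq K\preceq\Id$ such that $Q:=\Phi(K)$ satisfies
\[ Q\succeq\rho K,\qquad\ip KQ\ge\eta\,(\tr K_0+\tr K). \]
\end{lemma}

\begin{proof}
Let $K$ maximize
\[ \Psi(K):=\ip K{\Phi(K)}-\rho\ip KK-\eta\tr K \]
over the compact convex set $\{0\preceq K\preceq\Id\}$. Since $\ip{K_0}{K_0}\le\tr K_0$, condition \eqref{eq:hyp} gives $\Psi(K)\ge\Psi(K_0)\ge\eta\tr K_0$. This proves the second inequality.

As $\Phi$ is self-adjoint, the gradient of $\Psi$ at $K$ is $\Gamma:=2Q-2\rho K-\eta\,\Id$. By first order optimality, $K$ maximizes $\ip\Gamma\cdot$ over the same set. Expanding in an orthonormal eigenbasis of $\Gamma$, we see that $v^\top Kv=0$ for each basis vector $v$ with a negative eigenvalue. That eigenvalue is then $2v^\top Qv-\eta\ge-\eta$. So $\Gamma\succeq-\eta\,\Id$, which is the first inequality.
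\end{proof}

The next lemma is a matrix form of the Kesten--Stigum second moment computation.

\begin{lemma}\label{lem:estimator}
For every $\alpha\in(0,1]$ there is a depth $r$ with the following property. For each $t\in[t_0,1]$, some function $M\in\R^n$ of the hinted observation $W$ satisfies
\[ \E[M\mid X_o]=KX_o,\qquad\E[MM^\top]\preceq\kappa K. \]
\end{lemma}

\begin{proof}
Let $Q^+$ be the pseudoinverse of $Q$. Since $Q\succeq\rho K$, the range of $K$ lies in that of $Q$, and $(Q^+)^{1/2}K^{1/2}$ has norm at most $\rho^{-1/2}$. Hence
\begin{equation}\label{eq:pseudo}
KQ^+Q=K,\qquad KQ^+K\preceq K/\rho.
\end{equation}

We construct an estimator $M$ for each depth $r$, with $\E[M\mid X_o]=KX_o$ and $\E[MM^\top]\preceq c_rK$. For $r=0$, take $M:=\alpha^{-1}\1_{\{o\text{ is marked}\}}KX_o$ and $c_0:=1/\alpha$.

To pass from $r$ to $r+1$, let $M_u$ be the estimator of depth $r$ in the subtree of the child $u$, and set
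\[ \xi_u:=\1_{\{ou\text{ is open}\}}A_{G_u}^\top M_u,\qquad M:=\frac1{td}\,KQ^+\sum_u\xi_u. \]
We have $\E[M_u\mid X_o,G_u]=KA_{G_u}X_o$, and $G_u$ is independent of $X_o$. Thus $\E[\xi_u\mid X_o]=tQX_o$, and \eqref{eq:pseudo} gives $\E[M\mid X_o]=KX_o$.

The hint $G_u$ is independent of $X_u$, and therefore of $M_u$. So $\E[\xi_u\xi_u^\top]\preceq tc_rQ$. For distinct children $u$ and $v$, conditional independence given $X_o$ yields $\E[\xi_u\xi_v^\top]=t^2Q^2$. Using \eqref{eq:pseudo} and $td\rho\ge1+\delta$, we get
\[ \E[MM^\top]\preceq\frac{c_r}{td}\,KQ^+K+K^2\preceq\Big(\frac{c_r}{1+\delta}+1\Big)K. \]
We may therefore take $c_{r+1}:=c_r/(1+\delta)+1$. This sequence does not depend on $t$, and it converges to $1+1/\delta<\kappa$.
\end{proof}

\begin{lemma}\label{lem:L}
With $\alpha$ and $r$ as in Lemma \ref{lem:estimator}, every $t\in[t_0,1]$ satisfies
\[ L_{r,\alpha}(t)\ge\frac{\delta^5}{54\,d^2}\tr K_0. \]
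\end{lemma}

\begin{proof}
Let $\wh X:=\E[X_o\mid W]$ and $C:=\E[\wh X\wh X^\top]=\E[\wh XX_o^\top]$. Since $M$ is a function of $W$, we have $\E[\wh XM^\top]=\E[X_oM^\top]=K$. Therefore
\[ 0\preceq\E\big[(\wh X-M/\kappa)(\wh X-M/\kappa)^\top\big]\preceq C-K/\kappa. \]
Let $M'$ be the estimator of Lemma \ref{lem:estimator} in the second tree. We apply \eqref{eq:DV} with
\[ \psi:=\beta\,(M')^\top A_G\wh X-\frac{\beta^2}2\,|M'|^2,\qquad\beta:=\frac\eta{\kappa^2}. \]

For fixed $v\in\R^n$, Jensen's inequality gives $\E e^{v^\top\wh X}\le\E e^{v^\top X_o}\le e^{|v|^2/2}$. Under the product law we may condition on $(W',G)$ and take $v=\beta A_G^\top M'$. Since $\|A_G\|\le1$, this shows that $\E_\otimes e^\psi\le1$.

For joined trees, $\E[M'\mid X_o,W,G]=KA_GX_o$, and $G$ is independent of $(X_o,W)$. Hence
\[ \E\big[(M')^\top A_G\wh X\big]=\E\big[X_o^\top Q\wh X\big]=\ip QC\ge\ip KQ/\kappa. \]
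By Lemma \ref{lem:K}, we also have $\E|M'|^2\le\kappa\tr K\le\kappa\ip KQ/\eta$. Altogether,
\[ L_{r,\alpha}(t)\ge\E\psi\ge\ip KQ\Big(\frac\beta\kappa-\frac{\beta^2\kappa}{2\eta}\Big)=\frac{\eta\ip KQ}{2\kappa^3}\ge\frac{\eta^2\tr K_0}{2\kappa^3}, \]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $\alpha$, and choose $r$ as in Lemma \ref{lem:estimator}. Note that $1-t_0\ge\delta/3$ and that $L_{r,\alpha}\ge0$. By \eqref{eq:U}, Proposition \ref{prop:area} and Lemma \ref{lem:L},
\[ I(X_o;\cO_h)\ge\frac{\delta^6}{162\,d^2}\tr K_0-H(G)-\frac{2\alpha n\log2}{d+1}. \]
Now let $\alpha\to0$.
\end{proof}

\section{Coarse alignment}\label{sec:coarse}

We return to the triple $(X,Y,Z)$ of Section \ref{sec:notation}. Fix a positive integer $\lambda$, and let $\ell:=\lceil\lambda^{3/2}\rceil$. In this section $o(\cdot)$ refers to $n\to\infty$ with $\lambda$, $q$ and $s$ fixed. The hint records every $\ell$-th point of the walk:
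\[ G:=\big(Z_0,Z_\ell,Z_{2\ell},\dots,Z_{\lceil2n/\ell\rceil\ell}\big). \]
Each increment of this sequence takes at most $(\ell+1)^2$ values, so
\begin{equation}\label{eq:HG}
H(G)\le2\lceil2n/\ell\rceil\log(\ell+1).
\end{equation}
By \eqref{eq:rev}, $(X,Y,G)$ is a reversible channel with hints, where the involution exchanges the coordinates.

Call $j-i$ the {\bf offset} of the point $(i,j)$. Let $e(i)$ be the offset of the walk at the start of the step that reads input bit $i$. If this bit is copied, it lands in position $i+e(i)$. Let $\chi_i$ be the indicator that it is copied to a position less than $n$. Since the walk is independent of $X$, the channel is linear, with
\begin{equation}\label{eq:A}
A_G(j,i)=(1-2s)\,\E\big[\chi_i\1_{\{i+e(i)=j\}}\bigm|G\big].
\end{equation}

As our test matrix we take
\[ K_0(i,i'):=\frac1\lambda\Big(1-\frac{|i-i'|}\lambda\Big)_+,\qquad0\le i,i'<n. \]
The entry $K_0(i,i')$ is $\lambda^{-2}$ times the number of blocks of $\lambda$ consecutive integers that contain both $i$ and $i'$. So $K_0\succeq0$. Its row sums are at most $1$, so $K_0\preceq\Id$. A direct summation gives
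\begin{equation}\label{eq:K0}
\tr K_0=\frac n\lambda,\qquad\ip{K_0}{K_0}=\frac{2\lambda^2+1}{3\lambda^3}\,n+o(n).
\end{equation}

\begin{lemma}\label{lem:coarse}
We have $\ip{K_0}{\Phi(K_0)}\ge\theta^2\ip{K_0}{K_0}-8\lambda^{-5/4}n-o(n)$.
\end{lemma}

\begin{proof}
Given $G$, let $Z'$ be an independent sample from the conditional law of $Z$, and define $e'$ and $\chi'$ from $Z'$. By \eqref{eq:A},
\[ \ip{K_0}{\Phi(K_0)}=(1-2s)^2\,\E\sum_{i,i'<n}\chi_i\chi'_{i'}\,K_0(i,i')\,K_0\big(i+e(i),\,i'+e'(i')\big), \]
where terms with $\chi_i\chi'_{i'}=0$ are omitted. The last factor is at least
\[ K_0(i,i')-\lambda^{-2}\min\big(\lambda,|e(i)-e'(i')|\big). \]
Hence $\ip{K_0}{\Phi(K_0)}\ge(1-2s)^2S_1-\lambda^{-2}S_2$, where
\[ S_1:=\E\sum_{i,i'<n}\chi_i\chi'_{i'}K_0(i,i')^2,\qquad S_2:=\sum_{i,i'<n}K_0(i,i')\,\E\min\big(\lambda,|e(i)-e'(i')|\big). \]

We first bound $S_1$. It is the mean of a quadratic form evaluated at the vector $(\E[\chi_i\mid G])_{i<n}$. The matrix of this form has entries $K_0(i,i')^2$, so it is positive semidefinite by the Schur product theorem. Also $\E\chi_i=1-q-o(1)$, uniformly in $i\le n-n^{2/3}$. By Jensen's inequality,
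\[ S_1\ge\sum_{i,i'<n}\E\chi_i\,\E\chi_{i'}\,K_0(i,i')^2\ge(1-q)^2\ip{K_0}{K_0}-o(n). \]

We now bound $S_2$. The increment $e(i+1)-e(i)$ is the number of insertion steps between the readings of bits $i$ and $i+1$, minus the indicator that bit $i$ is deleted. These increments are independent, with mean $0$ and variance $q(1+q)+q(1-q)=2q$. Thus
\begin{equation}\label{eq:drift}
\E|e(i)-e(i')|\le\sqrt{2\lambda}\qquad\text{when }|i-i'|<\lambda.
\end{equation}

Let $\wh e(i)$ be the offset of the last point recorded in $G$ whose first coordinate is at most $i$. If bit $i$ is read in the step from $Z_m$ to $Z_{m+1}$ and $m<2n$, then this point is $Z_{\ell\lfloor m/\ell\rfloor}$. For each fixed $m$, the offsets of $Z_m$ and $Z_{\ell\lfloor m/\ell\rfloor}$ differ by at most $\sqrt\ell$ in expected absolute value. Reading $n$ bits takes $(1+q)n$ steps on average, so by the law of large numbers they are all read within $2n$ steps with probability $1-o(1)$. Summing over $m<2n$ gives
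\begin{equation}\label{eq:hint-error}
\sum_{i<n}\E\min\big(\lambda,|e(i)-\wh e(i)|\big)\le2n\sqrt\ell+o(n).
\end{equation}
The same bound holds for $e'$, with the same $\wh e$. Finally,
\[ |e(i)-e'(i')|\le|e(i)-e(i')|+|e(i')-\wh e(i')|+|\wh e(i')-e'(i')|. \]
Since the row sums of $K_0$ are at most $1$ and $\ell\le2\lambda^{3/2}$, the bounds \eqref{eq:drift} and \eqref{eq:hint-error} yield
\[ S_2\le n\sqrt{2\lambda}+4n\sqrt\ell+o(n)\le8\lambda^{3/4}n+o(n).\qedhere \]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:traces}}\label{sec:conclusion}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Proposition \ref{prop:upper} and $R_0=1$. The first claim is immediate. If $\gamma=0$, then $\theta^2\le1/2$, so $R_{h+1}\le R_h(1-R_h/24)$. This implies $1/R_{h+1}\ge1/R_h+1/24$, and hence the second claim.

If $\gamma>0$, letting $h\to\infty$ in Proposition \ref{prop:upper} gives $(1-\theta^2)R\le12\gamma$. When $\gamma\le1/2$ we have $\theta^2\le3/4$, so $R\le48\gamma$. When $\gamma>1/2$ this bound is trivial.

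It remains to prove the lower bound for $\gamma>0$. Set
\[ \delta:=\frac\gamma{12d},\qquad\lambda:=\lceil C_0\gamma^{-13}\rceil, \]
where $C_0$ is a large constant depending only on $d$. Since $\gamma<d$, we have $\delta\le1$, and we may assume that $8d\lambda^{-1/4}\le\gamma/3$. By \eqref{eq:K0} and Lemma \ref{lem:coarse},
\[ d\,\ip{K_0}{\Phi(K_0)}-\ip{K_0}{K_0}\ge\Big(\frac{2\gamma}3-8d\lambda^{-1/4}-o(1)\Big)\frac n\lambda\ge4\delta\tr K_0 \]
for all large $n$. So Theorem \ref{thm:general} bounds $\bar I_{n,h}$ from below. Divide by $n$, and use \eqref{eq:HG} and Lemma \ref{lem:fixed}. For every $h$ we obtain
\[ R_h\log2\ge\frac{\delta^6}{162\,d^2\lambda}-\frac{4\log(\ell+1)}\ell. \]
The last term is $O(\lambda^{-1-6/13})$, and hence $O(C_0^{-6/13}\gamma^6/\lambda)$, with absolute implied constants. For large $C_0$ it is at most half of the first term. Thus $R_h\ge c\gamma^{19}$ for all $h$, where $c>0$ depends only on $d$. The bound on $I_{n,h}$ for every $n$ now follows from Lemma \ref{lem:limits}.\qed

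\subsection{Proof of Theorem \ref{thm:traces}}

The inequality $\eps_d\le1-R$ restates $R\le R_1$. For the other inequality, apply Proposition \ref{prop:area} to the kernel $P_n$ with a constant hint, $r=0$ and $\alpha=1$. In this case $L_{r,\alpha}(t)=I(X;Y)$. By \eqref{eq:U},
\begin{equation}\label{eq:nohint}
I(X_{o'};\cO_h)\int_0^1\sigma_h(t)^2\,dt\ge I(X;Y)-\frac{2n\log2}{d+1}.
\end{equation}

As $h\to\infty$, $\sigma_h(t)$ decreases to the survival probability $\sigma=\sigma(t)$, which vanishes for $t\le1/d$. For larger $t$, put $z:=t\sigma$. Then $\sigma=1-(1-z)^d$, and $z\mapsto t=z/\sigma$ is an increasing bijection from $(0,1]$ to $(1/d,1]$. Since $\sigma^2\,dt=\sigma\,dz-z\,d\sigma$, integration by parts gives
\[ \int_0^1\sigma(t)^2\,dt=2\int_0^1\big(1-(1-z)^d\big)\,dz-1=\frac{d-1}{d+1}. \]
The quantity $I(X_{o'};\cO_h)$ is nonincreasing in $h$. So \eqref{eq:nohint} remains true for every $h$ with the integral replaced by $(d-1)/(d+1)$. Since $X_{o'}$ and $\cO_h$ are independent given $X_o$, this rearranges to
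\[ I(X_o;X_{o'}\mid\cO_h)=I(X;Y)-I(X_{o'};\cO_h)\le\frac2{d-1}\,H(X\mid Y). \]

Let $Y_1,\dots,Y_T$ be further samples from $P_n(X_o,\cdot)$, independent of each other and of the tree given $X_o$. Then
\begin{align*}
H(X_o\mid\cO_h)&\le H(X_o\mid Y_1,\dots,Y_T)+\sum_{i=1}^TI(X_o;Y_i\mid\cO_h)\\
&\le H(X_o\mid Y_1,\dots,Y_T)+\frac{2T}{d-1}\,H(X\mid Y).
\end{align*}
Divide by $n\log2$ and apply Lemma \ref{lem:fixed} to each of the three entropies. Letting $h\to\infty$ gives the stated inequality.

A string is determined by its trace together with the following data for each input bit: the number of inserted bits that appear in front of it, whether it was deleted or flipped, and its value if it was deleted. The entropy of these data per input bit tends to $0$ as $q,s\to0$. Hence $\eps_1\to0$, and taking $T=1$ shows that $R\to1$.

Finally, let $s=0$ and $q<1$. By \cite[Theorem 1]{HPPZ}, a uniform string of length $k$ can be recovered with probability $1-o(1)$ from $T_k=\exp(O(\log^{1/3}k))$ traces. Cut a long uniform string into blocks of length $k$. In each of $T_k$ traces, reveal the length of the part that comes from each block. Such a length is a nonnegative integer with mean $k$, so its entropy is at most $1+\log(k+1)$. Once the lengths are known, we have $T_k$ traces of every block. Fano's inequality then gives
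\[ \eps_{T_k}\le\frac{T_k\,(1+\log(k+1))+o(k)}{k\log2}, \]
which tends to $0$ as $k\to\infty$. Take $T=T_k$ in the inequality of the theorem, and let $d\to\infty$ and then $k\to\infty$. This shows that $R\to1$.\qed

\end{document}
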